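# A short proof for small-load optimal control problems governed by Marguerre–von Kármán equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the results of Riahi and Ghezal on the optimal control of a Marguerre–von Kármán shallow shell. We assume that the linear part of the reduced state equation is coercive, and that the admissible loads form a bounded closed convex set obeying their smallness bound. The proof rests on one identity, the expansion of the cubic state operator about the midpoint of two states. Its odd part yields a unique state, depending differentiably on the load, and an optimal control for weakly lower semicontinuous costs. Its even part shows that the reduced cost is strongly convex under their monotonicity, growth and weight conditions, with the same constants. In that case the optimal control is unique, and the necessary optimality condition is also sufficient.

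2020 *Mathematics subject classification*: primary 49J20; secondary 35Q93, 49K20, 74K25.

*Keywords and phrases*: Marguerre–von Kármán equations, optimal control, midpoint convexity, optimality condition.

## 1. Introduction

The Marguerre–von Kármán equations describe the equilibrium of a thin elastic shallow shell through its deflection and an Airy stress function. Their derivation from three-dimensional elasticity is due to Ciarlet and Paumier [6]. For a flat middle surface they become the von Kármán plate equations. Berger [2] reduced these to one cubic operator equation, which Ciarlet and Rabier [7] studied in detail.

Optimal control of the plate was investigated by Bock et al. [3–5]. For small loads, they obtained existence of an optimal control, a criterion for its uniqueness and an optimality system. Mallik et al. [9] treated local solutions near a nonsingular state by the implicit function theorem. Recently, Riahi and Ghezal [12] carried the theory of [3] over to shallow shells. Their proof uses pseudomonotone operators, compactness of the cubic operator, an inequality from [7], and estimates of Taylor remainders in a pair of variational inequalities.

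Our aim is to obtain their control results without these tools. The key step compares the state of an averaged load with the average of the two states. This device is borrowed from the proof of Polyak's convexity principle [11] (see also Uderzo [13]). It reflects the known fact that a Lipschitz convex function of a map with Lipschitz derivative is convex up to a quadratic term [8, Lemma 4.2]. For semilinear equations, uniqueness through convexity for small data appears in Pighin [10], and conditions for a stationary control to be globally optimal appear in Ahmad Ali et al. [1]. What we add is that, for the shell, one algebraic identity handles both the state equation and the cost, and gives exactly the threshold of [12].

Section 2 states the problem, and Section 3 proves the identity. The state equation is solved in Section 4. Sections 5 and 6 treat the existence and characterization of the optimal control. Section 7 compares the two proofs and comments on two hypotheses of [12].

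## 2. Problem formulation and contributions

Let $\omega\subset\mathbb R^2$ be a bounded Lipschitz domain. We write $(\cdot,\cdot)_0$ and $\|\cdot\|_0$ for the scalar product and norm of $L^2=L^2(\omega)$. The space $H_0^2=H_0^2(\omega)$ carries the scalar product $(\eta,\varphi)=(\Delta\eta,\Delta\varphi)_0$ and its norm $\|\cdot\|$. Its closed ball of radius $s$ about $0$ is denoted by $D_s$. Fix $\underline\mu>0$ such that $\|\eta\|_0\le\underline\mu\|\eta\|$ on $H_0^2$.

The data are the middle surface $\theta\in H_0^2$, the stress function $\theta_0\in H^2$ of the lateral forces and their magnitude $\lambda\in\mathbb R$. Given a vertical load $v\in L^2$, one seeks $\xi,\Phi\in H_0^2$ with

$$
\begin{cases}
\Delta^2\xi=[\Phi,\xi]+\lambda[\theta_0,\xi]+v+\Delta^2\theta,\\
\Delta^2\Phi=[\theta,\theta]-[\xi,\xi],
\end{cases}\tag{2.1}
$$

where $[\eta,\varphi]=\partial_{11}\eta\,\partial_{22}\varphi+\partial_{22}\eta\,\partial_{11}\varphi-2\partial_{12}\eta\,\partial_{12}\varphi$.

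Since $H_0^2$ embeds in $L^\infty$, the Riesz theorem defines a bounded linear map $G:L^2\to H_0^2$ and a bounded symmetric bilinear map $B:H^2\times H^2\to H_0^2$ by

$$
(Gv,\psi)=(v,\psi)_0,\qquad (B(\eta,\varphi),\psi)=\int_\omega[\eta,\varphi]\psi\,dx\qquad\text{for all }\psi\in H_0^2 .
$$

Let $b>0$ be the norm of $B$ on $H_0^2\times H_0^2$, and write $B_\chi$ for the operator $B(\chi,\cdot)$ on $H_0^2$. Set

$$
L_1=B_{B(\theta,\theta)},\qquad L_2=B_{\theta_0},\qquad T=I-L_1-\lambda L_2,\qquad C(\xi)=B(B(\xi,\xi),\xi).
$$

The second equation of (2.1) reads $\Phi=B(\theta,\theta)-B(\xi,\xi)$. Eliminating $\Phi$, as in [2, 12], leaves the equivalent state equation

$$
A(\xi):=T\xi+C(\xi)=Gv+\theta.\tag{2.2}
$$

Our first assumption concerns the linear part.

**(H1)** There is $K>0$ such that $(T\eta,\eta)\ge K\|\eta\|^2$ for all $\eta\in H_0^2$.

Fix $0<\overline\mu<1$ and put

$$
R=K^{1/2}/b,\qquad r=\overline\mu R,\qquad \overline K=K-b^2r^2=(1-\overline\mu^2)K,\qquad \underline K=\underline\mu/\overline K .
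$$

Our second assumption concerns the admissible loads.

**(H2)** The set $\mathcal V_{ad}\subset L^2$ is nonempty, bounded, closed and convex, and $\|Gv+\theta\|\le Kr$ for all $v\in\mathcal V_{ad}$.

Given $J:H_0^2\to\mathbb R$ and $j:L^2\to\mathbb R$, an *optimal control* is a minimizer over $\mathcal V_{ad}$ of

$$
\mathcal J(v)=J(\xi(v))+j(v),
$$

where $\xi(v)$ solves (2.2).

This setting contains that of [12]. There, $1/\alpha_1$ and $1/\lambda_1$ are the suprema of $(L_1\eta,\eta)$ and $(L_2\eta,\eta)$ over $\|\eta\|=1$, and $L_2$ is positive. Hence (H1) holds with their positive constant

$$
K=K(\lambda)=\min\{1-1/\alpha_1,\ 1-1/\alpha_1-\lambda/\lambda_1\}.\tag{2.3}
$$

Their admissible set is the ball $\|v+\Delta^2\theta\|_0\le Kr/\underline\mu$, with $\theta\in H^4\cap H_0^2$. It satisfies (H2), because $Gv+\theta=G(v+\Delta^2\theta)$ and $\|G\|\le\underline\mu$ by Lemma 3.1.

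The main result of [12] consists of existence of an optimal control, differentiability of the state, uniqueness of the optimal control and the optimality system [12, Theorems 5.1, 6.2, 6.3 and Section 6.3]. These are Theorems 5.1 and 6.1–6.3 below. The unique solvability on which they rest [12, Theorem 4.4] is Theorem 4.1. Solvability for arbitrary loads [12, Theorem 4.3] is a separate statement, which we neither use nor reprove.

Besides standard properties of Sobolev spaces and the Lax–Milgram lemma, we use only the following textbook facts in Hilbert space:

- Bounded closed convex sets are weakly sequentially compact, and continuous convex functionals on them are weakly lower semicontinuous.
- A functional on a convex set is convex if it has a monotone gradient, or if it is continuous and midpoint convex.

## 3. Preliminary results

The first lemma is classical.

**LEMMA 3.1.** *The operator $G$ is compact and $\|G\|\le\underline\mu$. For every $\chi\in H^2$, the operator $B_\chi$ is symmetric.*

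PROOF. By definition, $G$ is the adjoint of the embedding $H_0^2\to L^2$, which is compact and has norm at most $\underline\mu$.

For smooth $\chi$, direct differentiation gives $[\chi,\varphi]=\operatorname{div}((\operatorname{cof}\nabla^2\chi)\nabla\varphi)$, where cof denotes the cofactor matrix. Therefore

$$
(B_\chi\varphi,\psi)=-\int_\omega(\operatorname{cof}\nabla^2\chi)\nabla\varphi\cdot\nabla\psi\,dx\qquad\text{for }\varphi,\psi\in C_c^\infty(\omega).\tag{3.1}
$$

By density, this holds for all $\chi\in H^2$. The right side is symmetric in $\varphi$ and $\psi$, and $C_c^\infty(\omega)$ is dense in $H_0^2$. □

Thus $T$ is symmetric and $(C(\xi),\xi)=\|B(\xi,\xi)\|^2\ge0$. For $\xi\in H_0^2$, define the symmetric operator

$$
Q(\xi)=2B_\xi^2+B_{B(\xi,\xi)}.
$$

Both $B_\xi^2$ and $B_{B(\xi,\xi)}$ have norm at most $b^2\|\xi\|^2$, and the first is nonnegative. So, under (H1),

$$
\|Q(\xi)\|\le3b^2\|\xi\|^2,\qquad T+Q(\xi)\ge(K-b^2\|\xi\|^2)I.\tag{3.2}
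$$

**LEMMA 3.2.** *For all $m,e\in H_0^2$,*

$$
A(m\pm e)=A(m)+Q(e)m\ \pm\ \big\{(T+Q(m))e+C(e)\big\}.\tag{3.3}
$$

*If* (H1) *holds and $\xi_1=m+e$, $\xi_2=m-e$ belong to $D_s$, then*

$$
(A(\xi_1)-A(\xi_2),\xi_1-\xi_2)\ge(K-b^2s^2)\|\xi_1-\xi_2\|^2,\tag{3.4}
$$

$$
\big\|\tfrac12(A(\xi_1)+A(\xi_2))-A(m)\big\|\le3b^2s\|e\|^2.\tag{3.5}
$$

PROOF. Expanding $C(m\pm e)=B\big(B(m,m)\pm2B(m,e)+B(e,e),\,m\pm e\big)$ gives (3.3). By the odd part of (3.3), the left side of (3.4) equals

$$
4((T+Q(m))e,e)+4(C(e),e).
$$

By the even part, the left side of (3.5) equals $\|Q(e)m\|$. Since $\|m\|\le s$ and $(C(e),e)\ge0$, both estimates follow from (3.2). □

Estimate (3.4) is a form of the inequality of Ciarlet and Rabier [7, Lemma 2.2-5]. With the Cauchy–Schwarz inequality, it gives

$$
\|\xi_1-\xi_2\|\le(K-b^2s^2)^{-1}\|A(\xi_1)-A(\xi_2)\|\qquad\text{for }\xi_1,\xi_2\in D_s,\ s<R.\tag{3.6}
$$

## 4. Reduced Marguerre–von Kármán equation

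Let $\mathcal U=\{v\in L^2:\|Gv+\theta\|<KR\}$. This open set contains $\mathcal V_{ad}$. It also contains every load allowed in [12, Theorem 4.4], since conditions (4.8)–(4.10) there give $(b\|Gv+\theta\|)^{2/3}<K(\lambda)$.

**THEOREM 4.1.** *Assume* (H1). *For each $v\in\mathcal U$, equation* (2.2) *has exactly one solution $\xi(v)\in H_0^2$, and $\|\xi(v)\|\le K^{-1}\|Gv+\theta\|$.*

PROOF. Put $f=Gv+\theta$. Since $(A(\xi),\xi)\ge K\|\xi\|^2$,

$$
(A(\xi)-f,\xi)\le0\quad\Longrightarrow\quad\|\xi\|\le\|f\|/K<R.\tag{4.1}
$$

This bounds every solution, and (3.6) then gives uniqueness.

By Lemma 3.1, the energy

$$
E(\xi)=\tfrac12(T\xi,\xi)+\tfrac14\|B(\xi,\xi)\|^2-(f,\xi)
$$

has gradient $A(\xi)-f$. By (3.4), it is convex on $D_R$, so it attains its minimum over $D_R$ at some $\xi$. As $E(t\xi)\ge E(\xi)$ for $0\le t\le1$, we have $(A(\xi)-f,\xi)\le0$. By (4.1), $\xi$ is interior to $D_R$. Hence $A(\xi)=f$. □

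Under (H2), all admissible states lie in $D_r$, and (3.6) gives, for $v_1,v_2\in\mathcal V_{ad}$,

$$
\|\xi(v_1)-\xi(v_2)\|\le\overline K^{-1}\|G(v_1-v_2)\|\le\underline K\|v_1-v_2\|_0.\tag{4.2}
$$

## 5. Existence of an optimal control

**THEOREM 5.1.** *Assume* (H1) *and* (H2). *Let $J$ be lower semicontinuous for the norm of $H_0^2$, and let $j$ be weakly sequentially lower semicontinuous on $L^2$. Then an optimal control exists.*

PROOF. Choose a minimizing sequence with $v_n\rightharpoonup v^*\in\mathcal V_{ad}$. Since $G$ is compact, (4.2) gives $\xi(v_n)\to\xi(v^*)$ in $H_0^2$. Thus $\mathcal J(v^*)\le\liminf\mathcal J(v_n)$. □

In particular, this applies when $J$ is weakly lower semicontinuous on $L^2$ or on $H_0^2$.

## 6. Characterization of the optimal control

### 6.1. Differentiability of the state function

**THEOREM 6.1.** *Assume* (H1). *The map $\xi(\cdot):\mathcal U\to H_0^2$ is Fréchet differentiable, and*

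$$
\xi'(v)=(T+Q(\xi(v)))^{-1}G.
$$

PROOF. Fix $v\in\mathcal U$ and $s$ with $\|Gv+\theta\|/K<s<R$. For small $h\in L^2$, both $\xi=\xi(v)$ and $\xi+d=\xi(v+h)$ lie in $D_s$. Hence $\|d\|=O(\|h\|_0)$ by (3.6). By (3.3),

$$
(T+Q(\xi))d=Gh-Q(d)\xi-C(d)=Gh+O(\|h\|_0^2).
$$

The operator $T+Q(\xi)$ is coercive by (3.2), so it has a bounded inverse. □

### 6.2. Uniqueness of the optimal control

From now on, $J$ and $j$ are Fréchet differentiable, with gradients $\nabla J$ in $H_0^2$ and $\nabla j$ in $L^2$. Conditions (6.11)–(6.13) of [12] state that, for all arguments,

$$
\begin{aligned}
(\nabla J(\xi_1)-\nabla J(\xi_2),\xi_1-\xi_2)&\ge\sigma\|\xi_1-\xi_2\|^2,\\
(\nabla j(v_1)-\nabla j(v_2),v_1-v_2)_0&\ge\rho\|v_1-v_2\|_0^2,\\
\|\nabla J(\xi)\|&\le\kappa_1\|\xi\|+\kappa_2,
\end{aligned}\tag{6.1}
$$

with $\sigma,\rho,\kappa_1>0$. We also allow $\sigma=0$. Put

$$
\Lambda=\kappa_1r+\kappa_2,\qquad M=6b^2r\Lambda/\overline K-\sigma .
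$$

Written out, the inequality $\rho>M\underline K^2$ is

$$
\rho>\big\{-\sigma+6\overline\mu\,\overline K^{-1}K^{1/2}b\,(\kappa_1\overline\mu\,b^{-1}K^{1/2}+\kappa_2)\big\}\underline K^2,\tag{6.2}
$$

which is exactly the condition of [12, Theorem 6.3].

**THEOREM 6.2.** *Assume* (H1), (H2), (6.1) *and* (6.2), *and let $\delta=\min\{\rho,\rho-M\underline K^2\}>0$. Then*

$$
\mathcal J\Big(\frac{v_1+v_2}2\Big)\le\frac{\mathcal J(v_1)+\mathcal J(v_2)}2-\frac\delta8\|v_1-v_2\|_0^2\qquad\text{for all }v_1,v_2\in\mathcal V_{ad},\tag{6.3}
$$

*and there is exactly one optimal control.*

PROOF. Write $v_{1,2}=w\pm h$ and $\xi_{1,2}=\xi(v_{1,2})=m\pm e$. The right side of (2.2) is affine in the load, so

$$
A(\xi(w))=\tfrac12(A(\xi_1)+A(\xi_2)).
$$

Both $\xi(w)$ and $m$ lie in $D_r$. Hence (3.6) and (3.5) give

$$
\|\xi(w)-m\|\le3b^2r\overline K^{-1}\|e\|^2 .
$$

By (6.1), $J$ is $\Lambda$-Lipschitz on $D_r$, and both $J-\frac\sigma2\|\cdot\|^2$ and $j-\frac\rho2\|\cdot\|_0^2$ are convex. Therefore

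$$
\begin{aligned}
J(\xi(w))&\le J(m)+3b^2r\Lambda\overline K^{-1}\|e\|^2\le\tfrac12(J(\xi_1)+J(\xi_2))+\tfrac M2\|e\|^2,\\
j(w)&\le\tfrac12(j(v_1)+j(v_2))-\tfrac\rho2\|h\|_0^2 .
\end{aligned}
$$

By (4.2), $M\|e\|^2\le\max\{M,0\}\underline K^2\|h\|_0^2$. Adding the two lines proves (6.3), which rules out two distinct minimizers. One exists by Theorem 5.1, since $J$ is continuous and $j$ is continuous and convex. □

### 6.3. Optimality condition

**THEOREM 6.3.** *Assume* (H1) *and* (H2), *and let $J$ and $j$ be Fréchet differentiable. If $v^*$ is an optimal control, then there are unique $\xi^*,p\in H_0^2$ such that*

$$
\begin{cases}
A(\xi^*)=Gv^*+\theta,\\
(T+Q(\xi^*))p=\nabla J(\xi^*),\\
(p+\nabla j(v^*),v-v^*)_0\ge0\quad\text{for all }v\in\mathcal V_{ad}.
\end{cases}\tag{6.4}
$$

*Conversely, under* (6.1) *and* (6.2), *any $v^*\in\mathcal V_{ad}$ for which* (6.4) *is solvable is the optimal control.*

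PROOF. For any $v^*\in\mathcal V_{ad}$, the first two equations determine $\xi^*$ and $p$, by Theorem 4.1 and (3.2). Theorem 6.1 and the symmetry of $T+Q(\xi^*)$ give

$$
\mathcal J'(v^*)h=(p,Gh)+(\nabla j(v^*),h)_0=(p+\nabla j(v^*),h)_0 .
$$

So the last line of (6.4) says that $\mathcal J'(v^*)(v-v^*)\ge0$ on the convex set $\mathcal V_{ad}$. This is necessary for a minimum. Under (6.1) and (6.2), the continuous functional $\mathcal J$ is convex by (6.3), so it is also sufficient. □

## 7. Conclusions and commentary

The table records what has been removed from the proof of [12].

| Step | In [12] | Here |
|---|---|---|
| Existence of the state | Brezis's theorem on pseudomonotone operators | Convex minimization on a ball |
| Uniqueness of the state | Inequality quoted from [7] | Odd part of (3.3) |
| Existence of an optimal control | Compactness of $C$, $L_1$, $L_2$ and a limit in the state equation | Estimate (4.2) and compactness of $G$ |
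| Differentiability | Integral remainder | Identity (3.3) |
| Uniqueness of the optimal control | Derivative of the state, two variational inequalities and a mean value estimate with $C''$ | Even part of (3.3), with no derivative of the state |

Theorem 6.1 also covers boundary points of $\mathcal V_{ad}$, where an optimal control may lie. Finally, two hypotheses of [12] were relaxed on purpose, because they cannot be met as printed. Neither observation below is used in the proofs above.

First, assumption (4.5) of [12] asks that $L_1$ be positive definite. However, $L_1\ge0$ forces $L_1=0$. To see this, let $N=-\operatorname{cof}\nabla^2B(\theta,\theta)$. Its entries have mean zero, because $B(\theta,\theta)\in H_0^2$. Take $\psi\in C_c^\infty(\omega)$ and $a\in\mathbb R^2$. Testing $L_1\ge0$ on $\psi\cos(na\cdot x)$ and $\psi\sin(na\cdot x)$, and adding, gives by (3.1)

$$
\int_\omega\big(N\nabla\psi\cdot\nabla\psi+n^2\psi^2\,Na\cdot a\big)\,dx\ge0 .
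$$

Letting $n\to\infty$ and varying $\psi$ shows that $Na\cdot a\ge0$ almost everywhere. This function has mean zero, so it vanishes. Thus $N=0$ and $L_1=0$.

Assumption (H1) needs no sign on $L_1$. It holds with the constant (2.3) whenever that constant is positive and either $\lambda\ge0$ or $L_2\ge0$. It also holds with $K=1-b^2\|\theta\|^2-|\lambda|\,\|L_2\|$ whenever this is positive, and hence for all sufficiently small $\theta$ and $\lambda$.

Second, [12] introduces $J$ as a functional on $L^2$. If $J$ is continuous there, then (6.1) fails for every $\sigma>0$. Indeed, an orthonormal sequence $(e_n)$ in $H_0^2$ tends to zero in $L^2$, whereas (6.1) gives $J(e_n)+J(-e_n)-2J(0)\ge\sigma$. Taking $J$ on $H_0^2$ and allowing $\sigma=0$ admits both tracking costs $\frac12\|\xi-\xi_d\|^2$ and $\frac12\|\xi-\xi_d\|_0^2$, for a target $\xi_d\in H_0^2$.

## References

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze, "Global minima for semilinear optimal control problems", *Comput. Optim. Appl.* **65** (2016) 261–288; arXiv:1503.07086.

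[2] M. S. Berger, "On von Kármán's equations and the buckling of a thin elastic plate. I. The clamped plate", *Comm. Pure Appl. Math.* **20** (1967) 687–719.

[3] I. Bock, I. Hlaváček and J. Lovíšek, "On the optimal control problem governed by the equations of von Kármán. I. The homogeneous Dirichlet boundary conditions", *Aplikace Matematiky* **29** (1984) 303–314.

[4] I. Bock, I. Hlaváček and J. Lovíšek, "On the optimal control problem governed by the equations of von Kármán. II. Mixed boundary conditions", *Aplikace Matematiky* **30** (1985) 375–392.

[5] I. Bock, I. Hlaváček and J. Lovíšek, "On the optimal control problem governed by the equations of von Kármán. III. The case of an arbitrary large perpendicular load", *Aplikace Matematiky* **32** (1987) 315–331.

[6] P. G. Ciarlet and J. C. Paumier, "A justification of the Marguerre–von Kármán equations", *Comput. Mech.* **1** (1986) 177–202.

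[7] P. G. Ciarlet and P. Rabier, *Les équations de von Kármán*, Volume 826 of *Lect. Notes in Math.* (Springer, Berlin, 1980).

[8] D. Drusvyatskiy and C. Paquette, "Efficiency of minimizing compositions of convex functions and smooth maps", *Math. Program.* **178** (2019) 503–558; arXiv:1605.00125.

[9] G. Mallik, N. Nataraj and J. P. Raymond, "Error estimates for the numerical approximation of a distributed optimal control problem governed by the von Kármán equations", *ESAIM Math. Model. Numer. Anal.* **52** (2018) 1137–1172; arXiv:1709.05661.

[10] D. Pighin, "The turnpike property in semilinear control", arXiv:2004.03269.

[11] B. T. Polyak, "Convexity of nonlinear image of a small ball with applications to optimization", *Set-Valued Anal.* **9** (2001) 159–168; doi:10.1023/A:1011287523150.

[12] M. E. A. Riahi and A. Ghezal, "Optimal control problems governed by Marguerre–von Kármán equations", *ANZIAM J.* **67** (2025) e38; doi:10.1017/S1446181125100205.

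[13] A. Uderzo, "On the Polyak convexity principle and its application to variational analysis", arXiv:1303.7443.
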